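# Ambiguous partially observable Markov decision processes with regular attitudes: Long-run values and finite memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite partially observable Markov decision process (POMDP) has a long-run value, and a single finite automaton is nearly optimal for all sufficiently patient decision makers. Under maximin ambiguity, even the long-run value may fail to exist. We prove that both properties hold in every finite ambiguous POMDP when the attitude toward the candidate models is *regular*. This means that the attitude is monotone and translation invariant, is differentiable at certainty with a positive weight on each model, and has optimism bounded by that of an exponential certainty equivalent. Utility is measured per period, and the attitude stays fixed as patience grows.

We make no ergodicity or filter stability assumption. The attitude need not be convex or concave, and its ambiguity premium need not be bounded by a multiple of the variance. The class contains uniform approximations of every α-maximin criterion, but not α-maximin itself. The long-run value solves a stopping problem whose terminal payoff is convex and depends on the attitude only through its weights at certainty.

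When rewards are observed, convergence and finite memory extend to finite-state versions of Epstein–Zin, Hansen–Sargent and exponential smooth ambiguity preferences. Examples show that finite memory can fail for these preferences when rewards are hidden, and that convergence can fail when one model has zero weight.

*JEL classification:* C61; D81; D83

*Keywords:* POMDP; Model ambiguity; Uniform value; Finite memory; Recursive preferences

## 1. Introduction

Many decisions involving a hidden state, such as maintaining equipment or treating a chronic disease, have no natural end date and no agreed discount factor. For a Bayesian decision maker (DM), this matters little. The values of a finite POMDP converge as she becomes patient, and one finite automaton is nearly optimal for all long horizons and all large discount factors.

Saghafian (2018) introduced ambiguous POMDPs (APOMDPs), in which the DM considers a finite set $\mathcal M$ of models, and asked how much of the structure of POMDPs survives. In per-period units, his Bellman equation is

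$$V(\pi)=\max_a\Big\{(1-\beta)\pi'g^a+\beta\, I\Big(\big(\textstyle\sum_o \Pr\{o|\pi,a,m\}\,V(T(\pi,a,o,m))\big)_{m\in\mathcal M}\Big)\Big\}.\tag{1}$$

Here $\pi$ is the belief, $g^a$ is the reward vector, $T$ is the Bayes update, and $I(\xi)=\alpha\min_m\xi_m+(1-\alpha)\max_m\xi_m$. For this aggregator the long-run theory fails in general. The counterexample of Ziliotto (2016) is an APOMDP with $\alpha=1$ whose values oscillate as $\beta\to1$.

We show that the theory survives for all regular aggregators, a class that comes arbitrarily close to every α-maximin criterion. For every finite APOMDP with such an aggregator, Theorem 1 gives three conclusions.

- Discounted and finite-horizon values converge to the same limit.
- From each initial belief, one finite automaton is nearly optimal for all sufficiently patient DMs.
- The limit is the value of a stopping problem with no running rewards. The DM faces ambiguity for finitely many periods, and then starts an automaton whose guaranteed reward is unambiguous.

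The first two conclusions also hold for general regular recursive preferences when rewards are observed. The DM then need not learn which model was in force, and the ambiguity may concern the hidden state itself.

The difficulty is that nature may distort probabilities slightly, for a very long time, at negligible total cost. The resulting law can be nearly singular with respect to the reference law. Our upper bound needs only that the distortions vanish on average. Our lower bounds use the finiteness of the hidden state space to find automata that withstand persistent small distortions.

Section 2 reviews related work, and Section 3 sets out the framework. Section 4 develops the bounds, which Section 5 combines into the main theorem. Section 6 discusses stochastic games, and Section 7 concludes. Proofs are in Appendix A.

## 2. Literature review

Rosenberg et al. (2002) proved that finite POMDPs have a uniform value. Renault and Venel (2017) characterized it through invariant measures. Venel and Ziliotto (2016) showed that pure policies suffice, and Chatterjee et al. (2022) showed that finite memory suffices. All four papers assume expected utility, which is the one-model case of our theorem. We borrow the invariant measures of the second paper, the ergodic argument of the third, and the restarting automaton of the fourth.

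For hidden stochastic games, the positive results we know of restrict the transitions. Examples are commutativity (Venel, 2015) and a Doeblin condition (Chatterjee et al., 2026). We leave the transitions arbitrary and restrict the attitude.

The preferences we cover are drawn from Epstein and Zin (1989), Maccheroni et al. (2006), Hansen and Sargent (2007), Klibanoff et al. (2009), and Ju and Miao (2012). Al-Najjar and Shmaya (2019) computed the patient limit of Epstein–Zin utility for i.i.d. consumption with an unknown parameter. We take the same kind of limit in controlled hidden Markov models. It differs from the risk-sensitive average criterion (see Bäuerle et al., 2024), which holds the attitude fixed in units of total reward.

The distinction between kinked and differentiable attitudes at certainty is due to Segal and Spivak (1990). Our exponential changes of variable follow a standard idea for quadratic backward equations (Kobylanski, 2000).

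## 3. The framework

The sets of states $\mathcal S$, actions $\mathcal A$ and signals $\mathcal Y$ are finite. Under action $a$, the state moves from $i$ to $j$ and emits signal $y$ with reference probability $M^a_y(i,j)$. Rewards $g^a(i)$ lie in $[0,1]$.

For a belief $\pi$ in the simplex $\Pi$, write $g(\pi,a)=\pi'g^a$ and $p_{\pi,a}(y)=\pi'M^a_y\mathbf 1$. Let $T(\pi,a,y)$ be the posterior, fixed arbitrarily when $p_{\pi,a}(y)=0$.

The DM evaluates continuation utilities $x\in\mathbb R^{\mathcal Y}$ by a *certainty equivalent* $C_{\pi,a}(x)$. It is jointly continuous in $(\pi,x)$, is nondecreasing in $x$, and ignores signals of zero probability. It satisfies $C_{\pi,a}(0)=0$ and $C_{\pi,a}(x+s\mathbf 1)=C_{\pi,a}(x)+s$.

For a probability $q$, define the exponential certainty equivalent

$$\mathcal E^q_\theta(x)=\theta^{-1}\log\textstyle\sum_yq_ye^{\theta x_y},\qquad \mathcal E^q_0(x)=q'x.$$

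It is nondecreasing in $\theta$. For a fixed $\kappa\in\mathbb R$, the present and the future are combined by $F(\lambda,u,z)=\mathcal E_\kappa^{(\lambda,1-\lambda)}(u,z)$. Put $f(s)=(e^{\kappa s}-1)/\kappa$. In the additive case $\kappa=0$, we have $F=\lambda u+(1-\lambda)z$ and $f(s)=s$.

A *policy* $\eta$ maps signal histories to actions. It is *finite-state* if a deterministic finite automaton implements it. Writing $g_t=g(\pi_t,a_t)$, its utility process is defined at every history by

$$U_t=F\big(\lambda_t,g_t,C_{\pi_t,a_t}(U_{t+1})\big),\qquad t\ge0.\tag{2}$$

A *problem of patience $N$* is of one of two kinds:

- *Discounted:* $\lambda_t=1/N=1-\beta$ for all $t$.
- *Finite-horizon:* $\lambda_t=1/(N-t)$ for $t<N$, and $\lambda_t=1$ afterward.

The right side of (2) contracts $U_{t+1}$ by the factor $1-\lambda_te^{-|\kappa|}$, so (2) has a unique solution in $[0,1]$. Let $U_N^\eta(\pi)=U_0$ and $V_N=\sup_\eta U_N^\eta$. Limits in $N$ are always taken over both kinds of problem together.

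**Definition 1** *(Regular preferences).* The certainty equivalents are regular if the following two conditions hold. The constants do not depend on $\pi$, $a$ or $x\in[0,1]^{\mathcal Y}$, but $q$ may.

**(R1)** *Bounded optimism.* There is $L>0$ such that, for each $(\pi,a,x)$, some probability $q$ satisfies
$$C_{\pi,a}(\tilde x)\le C_{\pi,a}(x)+\mathcal E^q_L(\tilde x-x)\quad\text{for all }\tilde x\in[0,1]^{\mathcal Y}.\tag{3}$$

**(R2)** *No first-order pessimism.* For each $\delta\in(0,1)$ there is $L_\delta>0$ such that, for each $(\pi,a,x)$, some probability $q$ with $|q-p_{\pi,a}|\le\delta p_{\pi,a}$ coordinatewise satisfies $C_{\pi,a}(x)\ge\mathcal E^q_{-L_\delta}(x)$.

**Definition 2** *(Regular aggregator).* An aggregator is a nondecreasing map $I:\mathbb R^{\mathcal M}\to\mathbb R$ with $I(0)=0$ and $I(\xi+s\mathbf 1)=I(\xi)+s$. It is regular if it satisfies (R1) on $[0,1]^{\mathcal M}$ and is differentiable at $0$ with a strictly positive gradient $\mu$.

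**Lemma 1** *(Classes of regular aggregators). The following aggregators are regular.*

*(i) Variational aggregators $I(\xi)=\min_q\{q'\xi+c(q)\}$, where the cost $c\ge0$ is lower semicontinuous and vanishes at exactly one probability $\mu$, which has full support.*

*(ii) Twice continuously differentiable aggregators with strictly positive partial derivatives.*

*(iii) Convex combinations of regular aggregators.*

For instance, $c(q)=\|q-\mu\|_2^4$ gives a premium of order $s^{4/3}$ on bets of size $s$, which is much larger than their variance.

Another instance is $\alpha\mathcal E^\mu_{-\theta}+(1-\alpha)\mathcal E^\mu_\theta$ with $\theta>0$. It is within $\theta^{-1}\log(1/\min_m\mu_m)$ of α-maximin everywhere. With at least three models and $0<\alpha<1$, it is neither convex nor concave, because its rescalings converge to α-maximin, which is neither.

**Example 1** *(APOMDP).* Let $I$ be regular and $\kappa=0$. Model $m$ has transition matrices $P^a_m$ and diagonal observation matrices $R^a_m(o)$. Take $y=(m,o)$, $M^a_y=\mu_mP^a_mR^a_m(o)$, and
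$$C_{\pi,a}(x)=I\Big(\big(\textstyle\sum_o\Pr\{o|\pi,a,m\}\,x_{m,o}\big)_m\Big).$$
The discounted value solves (1). The posterior in (1) depends on $m$, so the period's model is treated as revealed after the action, and policies may use it.

**Example 2** *(Unrevealed model).* Again let $I$ be regular, but take $y=o$ and $M^a_o=\sum_m\mu_mP^a_mR^a_m(o)$. Define $C$ as in Example 1, with $x_o$ in place of $x_{m,o}$. The DM updates with the reference mixture and never sees $m$.

**Example 3** *(Ambiguity about the hidden state).* Let $p_{i,a}$ be the signal law from state $i$. For real $\theta_1,\theta_2$, set
$$C_{\pi,a}(x)=\mathcal E^\pi_{\theta_2}\Big(\big(\mathcal E^{p_{i,a}}_{\theta_1}(x)\big)_i\Big).$$
With $\kappa=0$ and negative parameters, this is a Hansen–Sargent recursion. Taking $\theta_1=0$ instead gives smooth ambiguity with an exponential index. If $g$ is log consumption and $\kappa$ is arbitrary, it is the Ju–Miao recursion in logarithms, and $\theta_1=\theta_2$ gives Epstein–Zin. A fixed unknown model can be included in the state.

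**Proposition 1** *(Regularity). The preferences in Examples 1–3 are regular.*

We say that *rewards are observed* if, for each $y$ and $a$, the reward $g^a(j)$ is the same for all states $j$ that can be entered with signal $y$. Then $g_t=g^{a_t}(i_t)$ for $t\ge1$, where $i_t$ is the hidden state.

## 4. Basic structural results

### 4.1. An upper bound

For a function $w$ on $\Pi$, define
$$\mathfrak Lw(\pi)=\max_aC_{\pi,a}\big(w(T(\pi,a,\cdot))\big),\qquad Pw(\pi,a)=\sum_yp_{\pi,a}(y)\,w(T(\pi,a,y)).$$
The operator $\mathfrak L$ involves neither rewards nor discounting.

**Definition 3** *(Regime).* A probability $\nu$ on $\Pi\times\mathcal A$ is a regime if $\int(Ph-h)\,d\nu=0$ for all continuous $h$. If the initial belief is drawn from $\nu$ and actions are drawn from $\nu(\cdot|\pi)$, the beliefs form a stationary Markov chain. The regime is *ergodic* if this chain is ergodic.

**Proposition 2** *(Upper bound). Let preferences be regular. Suppose that $w:\Pi\to[0,1]$ is lower semicontinuous, that $w\ge\mathfrak Lw$, and that $\int f(g-w)\,d\nu\le0$ for every ergodic regime $\nu$. Then $\limsup_NV_N\le w$.*

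### 4.2. Lower bounds

**Definition 4** *(Secured vector).* A finite-state policy secures $\psi\in[0,1]^{\mathcal S}$ if, for some block length $J$, every initial state $i$ and every $k\ge0$,
$$\mathbb E_i\Big[\frac1J\sum_{t=kJ}^{(k+1)J-1}g^{a_t}(i_t)\ \Big|\ y_1,\dots,y_{kJ}\Big]\ge\psi_i\quad\text{almost surely.}$$

This notion involves only the reference probabilities. The next lemma is essentially the construction of Chatterjee et al. (2022). We prove it in the state-by-state form that we need.

**Lemma 2** *(Securing a regime). Let $\nu$ be an ergodic regime and $\varepsilon>0$. For $\nu$-almost every $\pi$, some secured vector satisfies $\pi'\psi\ge\int g\,d\nu-\varepsilon$. If rewards are observed, one can have $\psi_i\ge\int g\,d\nu-\varepsilon$ for every $i$ in the support of $\pi$.*

In an APOMDP, the period's model carries no information about the initial state. A guarantee attached to the initial state is therefore unambiguous.

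**Lemma 3** *(Secured rewards carry no premium). In Example 1, if $\eta$ secures $\psi$, then $\liminf_NU_N^\eta(\pi)\ge\pi'\psi$ for every $\pi$.*

For general preferences, nature can also distort the evidence and try to make an unlikely bad state appear likely. Observed rewards refute such a state faster than small distortions can promote it.

**Lemma 4** *(Stability under observed rewards). Let preferences be regular and rewards observed, and let $\gamma\in[0,1]$. Suppose that from belief $r$, a finite-state policy $\eta$ gives*
$$\liminf_k\frac1k\sum_{t<k}f(g_t-\gamma)>0\quad\text{almost surely.}\tag{4}$$
*Then for every $\varepsilon>0$, we have $\liminf_NU_N^\eta(\pi)\ge\gamma-\varepsilon$ for all $\pi$ in a neighborhood of $r$.*

## 5. Long-run value and finite memory

We consider two settings, each with its own terminal payoff $G$.

**(A)** The problem is an APOMDP with a regular aggregator, as in Example 1. Rewards may be hidden. Let $G(\pi)=\sup\{\pi'\psi:\psi\text{ is secured}\}$, which is convex and continuous.

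**(B)** Preferences are regular, $\kappa$ is arbitrary, and rewards are observed. Let $G(\pi)$ be the supremum of those $\gamma\in[0,1]$ for which some finite-state policy satisfies (4) from $\pi$, with $\sup\emptyset=0$.

In both settings, once the reference probabilities are given, $G$ does not depend on the certainty equivalents.

**Theorem 1** *(Long-run value and finite memory). In settings (A) and (B), the following hold for every initial belief $\pi$.*

*(i) The discounted and finite-horizon values $V_N(\pi)$ converge to a common limit $V_*(\pi)$.*

*(ii) For every $\varepsilon>0$, there are a finite-state policy $\eta$ and a number $N_0$ such that $U_N^\eta(\pi)\ge V_N(\pi)-\varepsilon$ in all problems of patience $N\ge N_0$.*

*(iii) $V_*$ is the smallest lower semicontinuous function $w:\Pi\to[0,1]$ with $w\ge\max\{G,\mathfrak Lw\}$.*

*(iv) In setting (A), the iterates $W_0=G$ and $W_{k+1}=\max\{G,\mathfrak LW_k\}$ increase to $V_*$.*

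**Remark 1** *(Ambiguity persists in the limit).* Suppose the initial state is a hidden bit $\sigma$, equal to one with probability $s$. Model 1 leads to an absorbing state with reward $\sigma$, and model 2 leads to one with reward $1-\sigma$. Then $V_*=I(s,1-s)$, which need not be convex in $s$. Part (iv) shows that all such non-convexity comes from the phase before the DM stops.

Outside the two settings, part (ii) can fail, because remaining ignorant may require unbounded memory.

**Proposition 3** *(Failure of finite memory). Consider Example 3 with $\kappa=0$ and $\theta_1=\theta_2=-7$. There are a finite problem with hidden rewards and a belief $\pi$ such that $\liminf_NV_N(\pi)\ge1/5$, while every finite-state policy has $\limsup_NU_N^\eta(\pi)\le1/10$.*

## 6. Connection to hidden stochastic games

With a variational aggregator, (1) describes a zero-sum game. Nature sees the action, draws the model from a distribution $q$ of its choice, and pays $c(q)$. When $c\equiv0$, this class includes the turn-based game of Ziliotto (2016), which has no limit value.

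By Theorem 1, every lower semicontinuous cost with a unique, fully mixed zero restores the limit, however small or flat the cost is. Full support cannot be dropped, even for a differentiable aggregator. The next example combines Ziliotto's waiting mechanism with a quadratic trade-off in the spirit of Vigeral (2013).

**Proposition 4** *(A model with zero weight). The aggregator $I(\xi)=\min_{q\in[0,1]}\{(1-q)\xi_1+q\xi_2+q^2\}$ is concave and continuously differentiable, with gradient $(1,0)$ at $0$. For some finite APOMDP, the solution of (1) with this aggregator does not converge as $\beta\to1$.*

## 7. Concluding remarks

With a regular attitude, an APOMDP keeps the long-run structure of a POMDP. A sufficiently patient DM needs neither her exact discount factor nor a running posterior to act nearly optimally.

The convergence proved here is pointwise in the initial belief. We give no rate and no bound on the size of the automaton. Even for POMDPs, no algorithm approximates the long-run value (Madani et al., 2003). We also do not know whether bounded optimism can be removed from Definition 2.

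## Appendix A. Proofs

Let $\mathcal F_t$ be the information in the first $t$ signals, and let $\mathbb P$ be the reference law. For a vector $z$, write $\operatorname{osc}z=\max z-\min z$.

### A.1. Regularity

**Proof of Lemma 1.** (i) If $q$ is a minimizer at $\xi$, then
$$I(\tilde\xi)-I(\xi)\le q'(\tilde\xi-\xi)\le\mathcal E^q_L(\tilde\xi-\xi).$$
Also $c(q)\le(\mu-q)'\xi$, so $q\to\mu$ as $\xi\to0$, by lower semicontinuity and compactness. Hence $0\le\mu'\xi-I(\xi)\le(\mu-q)'\xi=o(\|\xi\|)$.

(ii) On the unit cube, the partial derivatives sum to one and are at least some $c_0\in(0,1)$. Put $q=\nabla I(\xi)$ and $z=\tilde\xi-\xi$. The mean value theorem, Taylor's theorem and translation invariance give a constant $K_0$ with
$$I(\tilde\xi)-I(\xi)\le\min\{\max z-c_0\operatorname{osc}z,\ \ q'z+K_0(\operatorname{osc}z)^2\}.$$
Let $D_0=c_0^{-1}\log(1/c_0)$. Since $\mathcal E^q_L(z)\ge\max z-L^{-1}\log(1/c_0)$, the first bound gives (3) when $L\operatorname{osc}z\ge D_0$.

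Otherwise, for $s\in[0,L]$, the probability proportional to $qe^{sz}$ is at least $e^{-D_0}q$. The variance of $z$ under it is thus at least $e^{-D_0}c_0(\operatorname{osc}z)^2/2$. This variance is the second derivative in $s$ of $\log\sum_m q_me^{sz_m}$, so
$$\mathcal E^q_L(z)\ge q'z+Le^{-D_0}c_0(\operatorname{osc}z)^2/4.$$
The second bound now gives (3) for large $L$.

(iii) Take a common $L$. Concavity of the logarithm gives $s\mathcal E_L^q+(1-s)\mathcal E_L^{\tilde q}\le\mathcal E_L^{sq+(1-s)\tilde q}$. The other requirements are immediate. ∎

**Proof of Proposition 1.** In Examples 1 and 2, $C(x)=I((p_m'x)_m)$, where $p_m$ is the signal law under model $m$ and $p_{\pi,a}=\sum_m\mu_mp_m$. By Jensen's inequality, (R1) and (R2) pass from $I$ to $C$ when $q$ is replaced by $\sum_mq_mp_m$. It remains to check (R2) for $I$.

Let $\mu_0=\min_m\mu_m$. Obtain $q$ from $\mu$ by moving mass $\delta\mu_0$ from a largest coordinate of $\xi$ to a smallest. By differentiability, there is $s>0$ such that
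$$I(\xi)\ge\mu'\xi-\delta\mu_0\operatorname{osc}\xi=q'\xi\ge\mathcal E^q_{-L}(\xi)$$
for every $L>0$ whenever $\operatorname{osc}\xi\le s$. If $\operatorname{osc}\xi>s$, then $I(\xi)\ge\min\xi+\min_mI(se_m)$, where $e_m$ is a unit vector, and the last term is positive. Since $\mathcal E^\mu_{-L}(\xi)\le\min\xi+L^{-1}\log(1/\mu_0)$, a large $L$ works with $q=\mu$.

In Example 3, take $L>\max\{|\theta_1|,|\theta_2|\}$. Lowering both parameters to $-L$ gives (R2) with $q=p_{\pi,a}$. For (R1), use the identity
$$\mathcal E^p_\theta(\tilde x)-\mathcal E^p_\theta(x)=\mathcal E^{\tilde p}_\theta(\tilde x-x),\qquad\tilde p\propto pe^{\theta x},$$
at both levels, and then raise both parameters to $L$. ∎

### A.2. An iteration lemma

Differentiating $F$ gives a constant $K\ge1$, depending only on $\kappa$, such that for $\lambda,u,z,\tilde z\in[0,1]$,
$$|f(u-z)|\le K,\qquad|F(\lambda,u,z)-z-\lambda f(u-z)|\le K\lambda^2,\tag{5}$$
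$$F(\lambda,u,z)-F(\lambda,u,\tilde z)=(1-\ell)(z-\tilde z)\quad\text{for some }\ell\in[\lambda/K,\min\{1,K\lambda\}].\tag{6}$$

Fix $R\ge1$ and let $N>2Ke^R$. Let $\tau$ be the largest integer with $\sum_{t<\tau}\lambda_t\le R$. Then $\tau\le RN$, and for $t<\tau$ the $\lambda_t$ are nondecreasing and at most $e^R/N$. For a finite horizon, the last claim follows from $\sum_{s\le t}\lambda_s\ge\log(N/(N-t))$.

**Lemma A.1.** *Let $Z_t\in[-1,1]$, $\zeta_t\in[-K,K]$, $\ell_t\in[\lambda_t/K,K\lambda_t]$ and probabilities $q_t$ be adapted. Let $Q$ draw the signals according to $q_t$. Suppose that*
$$Z_t\le\lambda_t\zeta_t+K\lambda_t^2+(1-\ell_t)\,\mathcal E_L^{q_t}(Z_{t+1}),\qquad t<\tau.\tag{7}$$
*Let $\varepsilon>0$. Suppose also that, on an event $\Omega$, we have $\zeta_t\le\varepsilon+\chi_t$ for all $t<\tau$, for some random variables $\chi_t$. Then*
$$Z_0\le\varepsilon(R+1)+e^{-(R-1)/K}+\frac{KRe^R}{N}+D\Big(Q(\Omega^c)+\frac{3e^R}{\varepsilon N}\,\mathbb E_Q\max_{k\le\tau}\Big|\sum_{t<k}\chi_t\Big|\Big),$$
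*where $D$ depends only on $K$, $L$ and $R$.*

**Proof.** Put $b_t=\prod_{s<t}(1-\ell_s)$ and $L'=Le^{2KR}$. Since $\ell_t\le1/2$, we have $b_t\ge e^{-2KR}$ for $t\le\tau$. Also $b_\tau\le e^{-(R-1)/K}$.

For $b\ge e^{-2KR}$, we have $b\,\mathcal E_L(Z)=\mathcal E_{L/b}(bZ)\le\mathcal E_{L'}(bZ)$. Multiplying (7) by $b_t$ and iterating therefore gives
$$Z_0\le\mathcal E^Q_{L'}(S)+KRe^R/N+e^{-(R-1)/K},\qquad S=\sum_{t<\tau}b_t\lambda_t\zeta_t\le KR.$$
For $s\ge0$, we have $\mathcal E^Q_{L'}(S)\le s+D\,Q(S>s)$, with $D=e^{L'KR}/L'$.

The weights $b_t\lambda_t$ are at most $e^R/N$. As products of two monotone sequences, they have total variation at most $2e^R/N$. Summation by parts shows that, on $\Omega$,
$$S\le\varepsilon R+\frac{3e^R}{N}\max_{k\le\tau}\Big|\sum_{t<k}\chi_t\Big|.$$
Take $s=\varepsilon(R+1)$ and apply Markov's inequality. ∎

### A.3. The upper bound

**Proof of Proposition 2.**

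*Step 1: measuring distortions.* The set of $(\pi,a,x,q)$ satisfying (3) is compact. On this set, define the continuous function
$$\Delta=\sum_yq_y\big(e^{-L(x_y-C_{\pi,a}(x))}-1\big)^2.$$
If $\Delta=0$, then $x=C_{\pi,a}(x)$ on the support of $q$, so (3) reads $C_{\pi,a}\le\mathcal E_L^q$ on the cube. Evaluate this at $\frac12\mathbf 1+sz$, use (R2), and let $s\downarrow0$. We obtain $p_{\pi,a}'z-\delta\|z\|_\infty\le q'z$ for all $z$ and $\delta$, so $q=p_{\pi,a}$. By compactness, for each $\delta>0$ there is $K_\delta$ with
$$\|q-p_{\pi,a}\|_1\le\delta+K_\delta\Delta.\tag{8}$$
Taking $\tilde x=0$ in (3) gives $\sum_yq_ye^{-L(x_y-C_{\pi,a}(x))}\ge1$. Expanding the square in $\Delta$ then yields
$$\sum_yq_ye^{-2L(x_y-C_{\pi,a}(x))}\ge1+\Delta.\tag{9}$$

*Step 2: distortions vanish on average.* Fix a policy and an initial belief, and put $w_t=w(\pi_t)$. Let $q_t$ satisfy (3) at $x=w(T(\pi_t,a_t,\cdot))$, and let $Q$ be the induced law. By (9) and $w\ge\mathfrak Lw$,
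$$\mathbb E_Q[e^{-2Lw_{t+1}}|\mathcal F_t]\ge e^{-2Lw_t}+e^{-2L}\Delta_t.$$
Hence $\mathbb E_Q\sum_t\Delta_t\le e^{2L}$. By (8), for fixed $R$,
$$\mathbb E_Q\sum_{t<\tau}\|q_t-p_{\pi_t,a_t}\|_1=o(N),\tag{10}$$
uniformly over policies.

*Step 3: a corrector.* If $h$ is continuous, so is $Ph$. The regimes therefore form a compact convex set. Its extreme points are ergodic, since conditioning on a nontrivial invariant set of beliefs splits a regime.

The map $\nu\mapsto\int f(g-w)\,d\nu$ is affine and upper semicontinuous, so it attains its maximum at an extreme point. It is thus nonpositive on all regimes.

Apply the minimax theorem of Sion (1958) to $\int(f(g-w)+Ph-h)\,d\nu$, with $\nu$ ranging over all probabilities on $\Pi\times\mathcal A$ and $h$ over continuous functions. The infimum over $h$ is $-\infty$ unless $\nu$ is a regime. Hence, for each $\varepsilon>0$, some continuous $h$ satisfies
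$$f(g(\pi,a)-w(\pi))\le\varepsilon+h(\pi)-Ph(\pi,a)\quad\text{for all }\pi,a.$$

*Step 4: comparison.* Put $Z_t=U_t-w_t$. By (3),
$$C_{\pi_t,a_t}(U_{t+1})-w_t\le C_{\pi_t,a_t}(U_{t+1})-C_{\pi_t,a_t}(w_{t+1})\le\mathcal E_L^{q_t}(Z_{t+1}).$$
With (5) and (6), this gives (7) for $\zeta_t=f(g_t-w_t)$.

Take $\chi_t=h(\pi_t)-Ph(\pi_t,a_t)$. This is the sum of the telescoping term $h(\pi_t)-h(\pi_{t+1})$, a bounded $Q$-martingale difference, and a term of size at most $\|h\|_\infty\|q_t-p_{\pi_t,a_t}\|_1$. Doob's inequality and (10) give $\mathbb E_Q\max_{k\le\tau}|\sum_{t<k}\chi_t|=o(N)$, uniformly over policies. Lemma A.1, with $\Omega$ the whole space, gives
$$\limsup_NV_N-w\le\varepsilon(R+1)+e^{-(R-1)/K}.$$
Let $\varepsilon\to0$ and then $R\to\infty$. ∎

### A.4. The lower bounds

**Proof of Lemma 2.** Draw $\pi_0$ from $\nu$ and $i_0$ from $\pi_0$. Draw actions from $\nu(\cdot|\pi_t)$ using an independent i.i.d. sequence $u$ of random seeds. Then $(i_t,\pi_t)$ is a stationary Markov chain.

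For such a chain, time averages of a bounded function converge almost surely to a function of the initial state (Hernández-Lerma and Lasserre, 2003, Theorem 2.5.1). Randomizing the actions only adds bounded martingale differences. The averages of $g^{a_t}(i_t)$ therefore converge to some $\Gamma(i_0,\pi_0)$, and
$$\Gamma(i_t,\pi_t)=\Gamma(i_0,\pi_0)\quad\text{for all }t,\text{ almost surely.}\tag{11}$$
By ergodicity, the averages of $g_t$ converge to $\int g\,d\nu$. Conditioning on $\pi_0$ gives $\sum_i\pi_0(i)\Gamma(i,\pi_0)=\int g\,d\nu$. If rewards are observed, $\Gamma(i_0,\pi_0)$ itself equals $\int g\,d\nu$.

Define the *type* of $\pi$ to be its support together with the restriction of $\Gamma(\cdot,\pi)$ to that support. Given $(\pi_0,a_0,y_1)$, each state in the support of $\pi_1$ has positive probability. So, by (11), every value taken by the type of $\pi_1$ is taken by the type of $\pi_0$. By stationarity the two sets of values are almost surely equal, and by ergodicity they equal one fixed finite set. Hence finitely many types carry all the probability. Discard the types of probability zero.

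Each pair $(\pi,u)$ defines a pure policy. Call the pair *good* if, almost surely under this policy from $\pi$, the averages converge to $\Gamma(i_0,\pi)$, (11) holds, and only retained types occur. By Fubini's theorem, almost every pair is good.

For each retained type $z$, choose a good pair of that type, with belief $\pi^z$ and policy $\eta^z$. Choose $J$ such that, for every $z$ and every $i$ in its support, the expected $J$-period average reward under $\eta^z$ from $i$ is at least $z(i)-\varepsilon$.

The automaton stores a type $z$ and the signals of the current block. It follows $\eta^z$ for $J$ periods. It then replaces $z$ by the type of the belief that $\pi^z$ would have reached, and starts a new block. On signals that are impossible from $\pi^z$, it is defined arbitrarily.

Start it at the type of $\pi$, with $i_0$ in the support of $\pi$. By (11) and induction, at the start of each block the hidden state $j$ lies in the support of the stored type $z$, and $z(j)=\Gamma(i_0,\pi)$. The automaton therefore secures the vector equal to $(\Gamma(i,\pi)-\varepsilon)^+$ on the support of $\pi$ and to zero elsewhere. ∎

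**Proof of Lemma 3.** Let $\Psi_t=\mathbb E[\psi_{i_0}|\mathcal F_t]$. Put $\Phi_t=0$ if $J$ divides $t$. Otherwise, let $\Phi_t$ be the conditional expectation, given $\mathcal F_t$, of $\sum_s(g^{a_s}(i_s)-\psi_{i_0})$, summed from $t$ to the end of its block. Then $|\Phi_t|\le J$, and Definition 4 gives
$$g_t-\Psi_t+\mathbb E[\Phi_{t+1}|\mathcal F_t]\ge\Phi_t.\tag{12}$$

Under $\mathbb P$, the next model is independent of $(i_0,\mathcal F_t)$, and every model has positive probability. Thus $\mathbb E[\Psi_{t+1}|\mathcal F_t,m]=\Psi_t$ for every $m$.

Define
$$\rho(\lambda)=\sup_{\|\xi\|_\infty\le J}|I(\lambda\xi)/\lambda-\mu'\xi|.$$
This is at most $2J$ and tends to zero with $\lambda$. The process $X_t=\Psi_t+\lambda_t\Phi_t$ satisfies
$$C_{\pi_t,a_t}(X_{t+1})\ge\Psi_t+\lambda_{t+1}\mathbb E[\Phi_{t+1}|\mathcal F_t]-\lambda_{t+1}\rho(\lambda_{t+1}).$$

Put $B_t=\prod_{s<t}(1-\lambda_s)$ and $\omega_t=\lambda_tB_t$. The $\omega_t$ are nonincreasing, with $\omega_0=1/N$. By (12),
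$$B_tX_t\le\omega_tg_t+B_{t+1}C_{\pi_t,a_t}(X_{t+1})+J(\omega_t-\omega_{t+1})+\omega_{t+1}\rho(\lambda_{t+1}).$$
The process $U$ satisfies this relation with equality and without the last two terms. Since $C$ is monotone and translation invariant, and $B_t\to0$, iteration gives
$$\pi'\psi-U_0\le J/N+\sum_t\omega_t\rho(\lambda_t).$$
The sum equals $\rho(1/N)$ in the discounted problem and $N^{-1}\sum_{k=1}^N\rho(1/k)$ in the finite-horizon problem. Both tend to zero. ∎

**Proof of Lemma 4.**

*Step 1: bad states are refuted.* Under $\mathbb P$, the hidden state and the automaton's node form a finite Markov chain. Let $\mathcal K$ be the union of its recurrent classes on which $f(g^{a_t}(i_t)-\gamma)$ has positive stationary mean. Let $3d>0$ be the least of these means. By (4), the chain started from $r$ enters $\mathcal K$ almost surely. It is therefore outside $\mathcal K$ at time $t$ with probability at most $C_0\vartheta^t$, for some $C_0$ and $\vartheta<1$.

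For a block of $J$ periods, let $A$ be the event that the block average of $f(g^{a_t}(i_t)-\gamma)$ is below $d$. By the ergodic theorem for finite chains, we can choose $J$ such that:

- From any starting point, the probability that $A$ fails and the chain ends outside $\mathcal K$ is at most $1/25$.
- From any point of $\mathcal K$, the event $A$ has probability at most $1/25$, and the expected block average is at least $2d$.

Let $s_t$ be the posterior probability that the chain is outside $\mathcal K$ at time $t$. For a block starting at $t\ge1$, the event $A$ is observable. Suppose $s_t\le1/25$. Since $\mathcal K$ is closed, the Cauchy–Schwarz inequality gives, conditionally on $\mathcal F_t$,
$$\mathbb E\sqrt{s_{t+J}}\le\sqrt{\mathbb E[s_{t+J}1_{A^c}]}+\sqrt{\mathbb P(A)\,\mathbb Es_{t+J}}\le\frac{1+\sqrt2}{5}\sqrt{s_t}\le\frac12\sqrt{s_t}.\tag{13}$$

*Step 2: small distortions.* Choose $s_*\in(0,1/25]$ and $\delta\in(0,1)$ so small that
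$$(1+\delta)^J\le2,\qquad(1+\delta)\vartheta<1,\qquad2d(1-s_*)\ge Ks_*+K\big((1+\delta)^J-1\big).$$
Start from $\pi$. Let $Q$ be any signal law whose one-step densities with respect to $\mathbb P$ lie in $[1-\delta,1+\delta]$. For $t_0\ge1$, let $\Omega$ be the event that $s_{t_0+kJ}\le s_*$ for all $k\ge0$.

By (13), the sequence $\sqrt{s_{t_0+kJ}}$, stopped when it first exceeds $\sqrt{s_*}$, is a $Q$-supermartingale. The maximal inequality gives
$$Q(\Omega^c)^2\le\frac{\mathbb E_Qs_{t_0}}{s_*}\le\frac{(1+\delta)^{t_0}\big(C_0\vartheta^{t_0}+\|\pi-r\|_1\big)}{s_*}.\tag{14}$$

For $t\ge t_0$, consider the block containing $t$. Let $\bar f_t$ be the $Q$-expected average of $f(g_s-\gamma)$ over this block, given the signals at its start. Put $\bar f_t=0$ for $t<t_0$. Our choice of $s_*$ and $\delta$ ensures that $\bar f_t\ge0$ on $\Omega$.

*Step 3: comparison.* Let $q_t$ be given by (R2) at $x=U_{t+1}$, for this $\delta$. The induced law $Q$ is of the kind considered in Step 2. By (5) and (6), inequality (7) holds with $Z_t=\gamma-U_t$, $\zeta_t=-f(g_t-\gamma)$ and $L=L_\delta$.

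Take $\chi_t=\zeta_t+\bar f_t$, so that $\zeta_t\le\chi_t$ on $\Omega$. The block sums of $\chi_t$ are bounded $Q$-martingale differences. Hence $\mathbb E_Q\max_{k\le\tau}|\sum_{t<k}\chi_t|=O(\sqrt N)$, uniformly in $Q$. Apply Lemma A.1, let $N\to\infty$, and then let its $\varepsilon$ tend to zero. This gives
$$\gamma-\liminf_NU_N^\eta(\pi)\le e^{-(R-1)/K}+D\sup_QQ(\Omega^c).$$
Choose $R$ large, then $t_0$ large, and then $\pi$ close to $r$. By (14), the right side becomes arbitrarily small. ∎

### A.5. The main theorem

**Proof of Theorem 1.** Call $w:\Pi\to[0,1]$ *admissible* if it is lower semicontinuous and $w\ge\max\{G,\mathfrak Lw\}$.

*Step 1: admissible functions are upper bounds.* Let $\nu$ be an ergodic regime, and let $\gamma_\nu\in[0,1]$ solve $\int f(g-\gamma_\nu)\,d\nu=0$. We claim that $G\ge\gamma_\nu$ at $\nu$-almost every belief. In setting (A), this follows directly from Lemma 2.

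In setting (B), fix $0\le\gamma<\gamma_\nu$. Apply Lemma 2 to the observed rewards $(f(g^a(i)-\gamma)+K)/(2K)$. Almost every belief under $\nu$ is a posterior, so each $g^a$ is constant on its support. The mean of the new rewards under $\nu$ therefore exceeds $1/2$.

For almost every $\pi$, we thus obtain a secured vector exceeding $1/2$ on the support of $\pi$. The strong law for bounded martingale differences gives (4), so $G(\pi)\ge\gamma$. Letting $\gamma\uparrow\gamma_\nu$ proves the claim.

Since $f$ is increasing, Proposition 2 now gives $\limsup_NV_N\le w$ for every admissible $w$.

*Step 2: $\mathfrak L$ preserves lower semicontinuity.* If $\pi_k\to\pi$, then $T(\pi_k,a,y)\to T(\pi,a,y)$ for every $y$ with $p_{\pi,a}(y)>0$. The assertion follows because $C$ is jointly continuous and monotone, and ignores the remaining signals.

*Step 3: finite-state policies attain the bound.* Let $W(\pi)$ be the supremum of $\liminf_NU_N^\eta(\pi)$ over finite-state policies. Let $w$ be the largest lower semicontinuous function below $W$. Lemma 3 in setting (A), and Lemma 4 in setting (B), give $w\ge G$.

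An action followed by one finite-state policy for each signal is again a finite-state policy. Its utility is within $K/N$ of the certainty equivalent of its continuation utilities, whose patience is $N$ or $N-1$. Thus $W\ge\mathfrak LW\ge\mathfrak Lw$. By Step 2, $w\ge\mathfrak Lw$, so $w$ is admissible. Step 1 gives
$$w\le W\le\liminf_NV_N\le\limsup_NV_N\le w.$$
This proves (i) and (ii). Together with Step 1, it also proves (iii).

In setting (A), induction shows that the $W_k$ are lower semicontinuous, increase with $k$, and are at most $V_*$. Their limit is admissible by continuity of $C$, so it equals $V_*$. This proves (iv). ∎

### A.6. The counterexamples

**Proof of Proposition 3.** The state contains a permanent hidden fair bit $\sigma$ and two hidden flags, numbered 0 and 1. Play proceeds in rounds. Each round begins with both flags on and has two publicly observed phases.

- In the first phase, the reward is $\sigma$. In each period, flag 1 is switched off with probability $1/2$. Independently, the phase ends with probability $1/2$.
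- In the second phase, the reward is zero, and the DM waits or exits. Waiting switches flag 0 off with probability $1/2$ and produces a constant signal. Exiting shows her whether flag $\sigma$ is on, without saying which flag it is, and starts a new round.

Suppose she always waits for exactly as many periods as the first phase lasted. The two flags then have the same law, so her posterior on $\sigma$ stays at $1/2$. The phases have mean lengths 2 and 3, so the averages of $g_t$ converge almost surely to $1/5$. Lemma A.1, with $Q=\mathbb P$, $L=7$, $Z_t=1/5-U_t$ and $\chi_t=\zeta_t=1/5-g_t$, gives $\liminf_NV_N\ge1/5$.

An automaton with $k$ nodes waits either fewer than $k$ periods or forever. If it ever waits forever, then $g_t\to0$.

Otherwise, almost surely there are infinitely many rounds whose first phase lasts exactly $k$ periods. In those rounds, the displayed flag is on with conditional probability $2^{-k}$ if $\sigma=1$, and at least $2^{1-k}$ if $\sigma=0$. These displays identify $\sigma$, so the posterior converges to the truth.

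In both cases, $g_t\to0$ almost surely on $\{\sigma=0\}$. For $b\in[0,1]$, we have $b\,\mathcal E_{-7}(x)\le\mathcal E_{-7}(bx)$. With the weights $\omega_t$ from the proof of Lemma 3, iterating (2) gives $U_0\le\mathcal E^{\mathbb P}_{-7}(\sum_t\omega_tg_t)$. Hence $\limsup_NU_0\le(\log2)/7<1/10$. ∎

**Proof of Proposition 4.** The stated properties of $I$ follow from the formula $I(\xi)=\xi_1-\max_{q\in[0,1]}\{q(\xi_1-\xi_2)-q^2\}$.

The states are *good*, with reward 1, and *risky*, *safe* and *dead*, with reward 0. The dead state is absorbing. The DM observes the state, except that she cannot distinguish risky from safe. In the good state, model 1 stays and model 2 moves to risky. Elsewhere the models agree, and in the risky and safe states the two actions work as follows.

- *Continue* tosses a public fair coin. Tails resets the state to risky. Heads turns risky into safe with probability $1/2$ and leaves safe unchanged.
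- *Quit* sends safe to good and risky to dead.

Appending the last coin toss to the state puts the kernels in the form $P^a_mR^a_m(o)$.

Write $\lambda=1-\beta$, and let $v$ be the value at the good state. From the risky state, the DM waits for $k$ consecutive heads, for some $k$, and then quits. The waiting time $H_k$ satisfies
$$\mathbb E\beta^{H_k}=\frac{1+\lambda}{1-\lambda+2^{k+1}\lambda\beta^{-k}}$$
(Ziliotto, 2016, equation (2.4)). The value at the risky state is thus $\varphi_\lambda v$, where $\varphi_\lambda=\max_k(1-2^{-k})\beta\,\mathbb E\beta^{H_k}$.

At a maximizer, both $2^{-k}$ and $2^k\lambda$ are $O(\sqrt\lambda)$. Hence
$$1-\varphi_\lambda=\min_k(2^{-k}+2^{k+1}\lambda)+o(\sqrt\lambda).$$
It follows that $(1-\varphi_\lambda)^2/\lambda$ tends to 8 along $\lambda=2^{-2j-1}$ and to 9 along $\lambda=2^{-2j-2}$.

At the good state, (1) reduces to $4\lambda(1-v)=\beta(1-\varphi_\lambda)^2v^2$. Along the two sequences, $v$ therefore tends to the distinct limits $1/2$ and $2(\sqrt{10}-1)/9$. ∎

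## References

Al-Najjar, N.I., Shmaya, E., 2019. Recursive utility and parameter uncertainty. J. Econ. Theory 181, 274–288.

Bäuerle, N., Pitera, M., Stettner, Ł., 2024. Blackwell optimality and policy stability for long-run risk sensitive stochastic control. arXiv:2406.15952.

Chatterjee, K., Lurie, D., Saona, R., Ziliotto, B., 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

Chatterjee, K., Saona, R., Ziliotto, B., 2022. Finite-memory strategies in POMDPs with long-run average objectives. Math. Oper. Res. 47, 100–119.

Epstein, L.G., Zin, S.E., 1989. Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework. Econometrica 57, 937–969.

Hansen, L.P., Sargent, T.J., 2007. Recursive robust estimation and control without commitment. J. Econ. Theory 136, 1–27.

Hernández-Lerma, O., Lasserre, J.B., 2003. Markov Chains and Invariant Probabilities. Birkhäuser, Basel.

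Ju, N., Miao, J., 2012. Ambiguity, learning, and asset returns. Econometrica 80, 559–591.

Klibanoff, P., Marinacci, M., Mukerji, S., 2009. Recursive smooth ambiguity preferences. J. Econ. Theory 144, 930–976.

Kobylanski, M., 2000. Backward stochastic differential equations and partial differential equations with quadratic growth. Ann. Probab. 28, 558–602.

Maccheroni, F., Marinacci, M., Rustichini, A., 2006. Dynamic variational preferences. J. Econ. Theory 128, 4–44.

Madani, O., Hanks, S., Condon, A., 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. Artif. Intell. 147, 5–34.

Renault, J., Venel, X., 2017. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. Math. Oper. Res. 42, 349–376.

Rosenberg, D., Solan, E., Vieille, N., 2002. Blackwell optimality in Markov decision processes with partial observation. Ann. Stat. 30, 1178–1193.

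Saghafian, S., 2018. Ambiguous partially observable Markov decision processes: structural results and applications. J. Econ. Theory 178, 1–35.

Segal, U., Spivak, A., 1990. First order versus second order risk aversion. J. Econ. Theory 51, 111–125.

Sion, M., 1958. On general minimax theorems. Pac. J. Math. 8, 171–176.

Venel, X., 2015. Commutative stochastic games. Math. Oper. Res. 40, 403–428.

Venel, X., Ziliotto, B., 2016. Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM J. Control Optim. 54, 1983–2008.

Vigeral, G., 2013. A zero-sum stochastic game with compact action sets and no asymptotic value. Dyn. Games Appl. 3, 172–186.

Ziliotto, B., 2016. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. Ann. Probab. 44, 1107–1133.
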